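# A Short Proof of the Minimax Lower Bounds for Federated Learning under Statistical Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning with $M$ clients, $T$ samples per client, smooth and $\mu$-strongly convex risks, gradient variance $\sigma^2$ and heterogeneity level $\Delta$. Anonymous (2026) proved a minimax lower bound of order $\frac{\sigma^2}{\mu MT}+\min\{\Delta,\frac{\sigma^2}{\mu T}\}$ by extending the local Fano method and treating three ranges of $\Delta$ separately. We obtain this bound from one construction, using a union bound and the fact that a mean squared error is at least a variance. The proof holds in every dimension, for every $M\ge3$ and for every prescribed $\Delta$. We also shorten the proof of the exact-gradient half of their theorem, with the same constants. As a complement, a single recursion gives their $O(\kappa\ln M)$-round upper bound, where $\kappa$ is the condition number, for a simpler algorithm and without the factor $\ln M$ in the risk.

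## 1 Introduction

In federated learning (FL), $M$ clients cooperate to fit models to data from different sources. Client $k$ holds $T$ samples from a distribution $\mathcal D_k$ and wants to minimize

$$F_k(w)=\mathbb E_{z\sim\mathcal D_k}[f(w,z)].\tag{1}$$

Let $w_*^k$ be the minimizer of $F_k$. Outputs $w^1,\dots,w^M$ are judged by their *weighted excess risk* with uniform weights,

$$\mathcal E(w^1,\dots,w^M)=\frac1M\sum_{k=1}^M\big[F_k(w^k)-F_k(w_*^k)\big].\tag{2}$$

The *heterogeneity level* $\Delta$ is the least value of (2) attained by a model common to all clients.

Training one common model gives a statistical error of order $\frac{\sigma^2}{\mu MT}+\Delta$, while training alone gives $\frac{\sigma^2}{\mu T}$. Chen et al. (2023) showed that the better of the two is rate-optimal, up to factors depending on the loss. The main theorem of Anonymous (2026, Theorem 1) gives the sharp dependence on $\mu$:

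$$\Omega\Big(\frac{\sigma^2}{\mu MT}+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}\Big).\tag{3}$$

That theorem also shows that, with exact gradients, cooperation cannot improve on the accelerated rate of a single client.

The proof of (3) given there packs a hypercube, reduces estimation to testing, applies Fano's inequality and bounds a mutual information. It then estimates $\Delta$ in three regimes with the help of two packing lemmas. We show that none of these steps is needed.

### 1.1 Main Results

**(i) Stochastic gradients.** We prove (3) with one family of instances, in which each client's distribution has at most four atoms. Both terms come from the same inequality. Table 1 compares the proofs.

**(ii) Exact gradients.** We write the hard quadratic of Nesterov (2004) as a single square. Its curvature bounds then follow from the triangle inequality, and no recurrence has to be solved to find its minimizer.

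**(iii) A matching algorithm.** Items (i) and (ii) prove the main theorem in full. Independently of them, we give a short analysis of a two-stage method that attains the statistical terms of (3) up to absolute constants.

| Proof | Hard model | Separate cases | Tools |
|---|---|---|---|
| Chen et al. (2023), not sharp in $\mu$ | logistic regression | one per term | Assouad's method and a generalization of it |
| Duan & Wang (2023), heterogeneity bounded above | Gaussian means | one per term | a quoted Gaussian minimax lemma, testing on a hypercube |
| Anonymous (2026) | linear regression | three ranges of $\Delta$ | Gilbert–Varshamov, Fano, mutual information, packing lemmas |
| This paper | means of four-point laws | none | union bound, mean squared error $\ge$ variance |

Table 1: Proofs of lower bounds of the form (3).

### 1.2 Technical Ideas in Proving the Lower Bounds

With Gaussian noise, every sample carries a little information about the unknown parameter, and a divergence is needed to add up these amounts. We use samples that almost always carry none. An unknown sign is multiplied by a random variable that is usually zero, so with probability at least $1/2$ the sign never appears in the data. For a single mean this device is known (Devroye et al., 2016).

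We use it at two scales in the same distribution. One sign is shared by all clients and must escape $MT$ samples, which costs $\frac{\sigma^2}{\mu MT}$. Every other sign belongs to a pair of clients and must escape only $2T$ samples, which costs up to $\frac{\sigma^2}{\mu T}$. The two costs add because variances add.

The two clients in a pair receive opposite signs, so the heterogeneity level does not depend on the signs. A known offset then raises it to exactly $\Delta$. This replaces the three regimes.

## 2 Problem Setting

The parameter space $\mathcal W$ is $\mathbb R^d$ or $\ell^2$. An *instance* consists of a loss $f$ and distributions $\mathcal D_1,\dots,\mathcal D_M$. The $MT$ samples are independent, and $T\ge1$. An *algorithm* is any measurable map from all the samples and an independent random seed to $(w^1,\dots,w^M)$. Communication is unrestricted.

For exact gradients we use the linear-span model, as does Anonymous (2026, Eq. (35)). Fix an initial point $w_{-1}$ and let $L_0=\{0\}$. In iteration $t=1,\dots,T$, a *first-order algorithm* evaluates the gradients $\nabla F_k$ at points of $w_{-1}+L_{t-1}$. The space $L_t$ is the span of all gradients obtained so far by all clients. The outputs lie in $w_{-1}+L_T$.

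### 2.1 Regularity Assumptions

**Assumption 1 (Smoothness).** For each $z$, the map $\nabla f(\cdot,z)$ is $\beta$-Lipschitz.

**Assumption 2 (Strong convexity).** Each $f(\cdot,z)$ is convex, and each $F_k$ is $\mu$-strongly convex.

**Assumption 3 (Gradient variance).** For each $k$, with $z\sim\mathcal D_k$, either

- (i) $\mathbb E\|\nabla f(w,z)-\nabla F_k(w)\|^2\le\sigma_k^2$ for all $w$, or
- (ii) $\mathbb E\|\nabla f(w_*^k,z)\|^2\le\sigma_k^2$.

Form (i) implies form (ii). We write

$$\kappa=\frac\beta\mu,\qquad \sigma^2=\frac1M\sum_k\sigma_k^2,\qquad \Gamma=\frac1M\sum_k\|w_{-1}-w_*^k\|^2.$$

### 2.2 The Degree of Statistical Heterogeneity

**Definition 1 (Li et al., 2020).** Let $G(w)=\mathcal E(w,\dots,w)$, and let $w_*$ minimize $G$. The heterogeneity level is $\Delta=G(w_*)$.

## 3 Lower Bounds on the Minimax Weighted Excess Risk

**Theorem 1.** *Let $\beta\ge\mu>0$ and $\Delta\ge0$.*

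*(a) Let $d\ge1$, $M\ge3$ and $\sigma>0$. There is a finite family of instances on $\mathbb R^d$ with a common loss, each satisfying Assumptions 1, 2 and 3(i) with $\sigma_k=\sigma$ and having heterogeneity level exactly $\Delta$, with the following property. For every algorithm,*

$$\mathbb E\big[\mathcal E(w^1,\dots,w^M)\big]\ \ge\ \frac{\sigma^2}{16\mu MT}+\min\Big\{\frac\Delta3,\ \frac{\sigma^2}{48\mu T}\Big\}\tag{4}$$

*on average over the family, and hence on at least one member.*

*(b) Let $M\ge2$, $\beta>\mu$ and $w_{-1}\in\ell^2$. There is an instance on $\ell^2$ satisfying Assumptions 1, 2 and 3(i) with $\sigma_k=0$, with heterogeneity level exactly $\Delta$ and $\Gamma>0$, on which every first-order algorithm has*

$$\mathcal E(w^1,\dots,w^M)\ \ge\ \frac\mu2\exp\Big(-\frac{4T}{\sqrt\kappa-1}\Big)\,\Gamma.\tag{5}$$

The proof is in Appendix B.

This contains Theorem 1 of Anonymous (2026). Their stochastic bound, proved in the same minimax sense, assumes $d\ge32$ and an odd $M$ with $3\le M\le e^{d/8}$. Its instances have $\mu=2/d$ and satisfy only form (ii) of Assumption 3. In part (a), the parameters $d,M,\mu,\sigma,\Delta$ are unrelated and both forms hold. The constants $\frac1{16},\frac13,\frac1{48}$ also exceed the constants $\frac1{880},\frac2{25},\frac1{1600}$ of the corresponding three regimes. Inequality (5) is identical to theirs.

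## 4 A Matching Algorithm with $O(\kappa\ln M)$ Communication Rounds

### 4.1 Overview of the Algorithm

We keep the plan of the algorithm TWS-Fed of Anonymous (2026): train locally, average, and then train jointly. Both stages use the same minibatch routine, so there is no client drift to analyze.

Split the clients into groups of size $S$, where $S$ divides $M$. Put $\eta=\frac1{4\beta}$, $\rho=1-\eta\mu$ and $\lambda=\sqrt\rho$.

**Routine $\mathrm{SG}(w_1,R,N)$.** In round $r=1,\dots,R$, choose a group uniformly at random. Each of its clients evaluates $\nabla f(w_r,\cdot)$ on

$$n_r=\big\lceil(1-\lambda)N\lambda^{R-r}\big\rceil$$

fresh samples. Let $g_r$ be the mean of these $Sn_r$ gradients, and set $w_{r+1}=w_r-\eta g_r$. Return $w_{R+1}$ and

$$\bar w=\frac{\sum_{r=1}^R\rho^{R-r}w_r}{\sum_{r=1}^R\rho^{R-r}}.$$

Each client needs at most $\sum_rn_r\le R+N$ samples. Write $T=T_1+T_2$.

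**Stage one.** Client $k$ runs $\mathrm{SG}(w_{-1},\lfloor T_1/2\rfloor,T_1/2)$ alone, that is, with $M=S=1$. It sends the last iterate $\hat w^k$ to the server.

**Stage two.** On their other $T_2$ samples, the clients jointly run $\mathrm{SG}(\frac1M\sum_k\hat w^k,R,T_2/2)$. They all output $\bar w$.

### 4.2 Excess Risk Bound

**Theorem 2.** *Suppose Assumptions 1, 2 and 3(ii) hold. Let $S\ge2$, $R=\lceil4\kappa\ln S\rceil$, $T_1\ge2$ and $T_2\ge2R$. After one averaging step and $R$ communication rounds,*

$$\mathbb E[G(\bar w)]\le\frac{4\mu}S\,e^{-T_1/(12\kappa)}\,\Gamma+\Big(\frac{64}{T_1}+\frac{32}{T_2}\Big)\frac{\sigma^2}{\mu S}+8\Delta.\tag{6}$$

The proof is in Appendix C.

These hypotheses follow from those of Corollary 1 of Anonymous (2026). The bound (6) is at most six times theirs, and it has no factor $\ln S$. It concerns the algorithm above and makes no claim about TWS-Fed itself.

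For $T\ge12\kappa$, the routine run locally has weighted excess risk at most $2\mu e^{-T/(12\kappa)}\Gamma+\frac{32\sigma^2}{\mu T}$ (Appendix C). Take $S=M$ and $T_1=\lceil T/2\rceil$, and choose between the two methods according to $\Delta$. The statistical terms then match (4) up to absolute constants. As for TWS-Fed, the exponential term has $\kappa$ where (5) has $\sqrt\kappa$.

## 5 Conclusion

The minimax lower bound for heterogeneous FL is the variance of signs that no client has observed. A sign shared by all clients gives the pooled term, and signs shared by pairs give the heterogeneity term. No information inequality is required.

## A Related Work

The shortest earlier route to (3) that we know is the Gaussian multi-task bound of Duan & Wang (2023, Theorem 4.3 and Appendix E.1 of the arXiv version). After rescaling, it gives (3) over instances of heterogeneity at most $\Delta$. Their proof bounds the terms on separate subproblems, using a standard Gaussian minimax lemma whose proof is omitted and a testing argument on a hypercube. Their result also covers outlier tasks and holds in probability. Like Anonymous (2026), they show hardness under Gaussian noise. Theorem 1 does not prescribe the noise law, and our simplification uses that freedom. Even et al. (2022) use the same quadratic loss as we do, with a packing and Fano's inequality, to bound the error of one fixed client.

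Averaging over independent signs is the idea of Assouad (1983), which Chen et al. (2023) applied to FL. Scaled Bernoulli laws give the mean estimation lower bound of Devroye et al. (2016, Theorem 3.1). Rare informative samples also give the statistical term in homogeneous optimization (Woodworth & Srebro, 2021; Novoselov et al., 2026, Lemma A.4). What we add is the two-scale paired construction, which gives both terms of (3) at once and fixes $\Delta$ exactly.

In part (b), the quadratic and the argument that each iteration uncovers one coordinate are due to Nesterov (2004, Theorem 2.1.13); see also Bubeck (2015, Theorem 3.15). Giving the clients proportional minimizers follows Anonymous (2026). We change only the verification, using the standard factorization of a tridiagonal Toeplitz operator.

In Section 4, the local warm start is from Anonymous (2026). Geometrically growing batches appear in Friedlander & Schmidt (2012) and Jain et al. (2018). The exponential weights and the one-step estimate follow Stich (2019) and Woodworth et al. (2020).

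## B Proof of Theorem 1

Both parts use a loss $f(w,z)=\frac12\|B(w-z)\|^2$, where $B$ is linear and

$$\sqrt\mu\,\|x\|\le\|Bx\|\le\sqrt\beta\,\|x\|\quad\text{for all }x.\tag{7}$$

The Hessian $B^*B$ lies between $\mu I$ and $\beta I$, so Assumptions 1 and 2 hold. Let $\theta_k$ be the mean of $\mathcal D_k$, and let $\bar\theta=\frac1M\sum_k\theta_k$. Expanding the square shows that $w_*^k=\theta_k$, $w_*=\bar\theta$, and

$$F_k(w)-F_k(w_*^k)=\tfrac12\|B(w-\theta_k)\|^2,\qquad G(w_*)=\frac1{2M}\sum_k\|B(\theta_k-\bar\theta)\|^2.\tag{8}$$

### B.1 Stochastic Gradients

Take $B=\sqrt\mu\,I$. All samples will lie on the first coordinate axis. Projecting the outputs onto that axis does not increase the risk, so we may take $d=1$.

**The instances.** Let $m=\lfloor M/2\rfloor$, so that $\frac23\le\frac{2m}M\le1$. An instance is indexed by signs $s_0,s_1,\dots,s_m\in\{-1,1\}$. Put $u_{2j-1}=s_j$ and $u_{2j}=-s_j$ for $1\le j\le m$, and put $u_M=0$ if $M$ is odd. Put $h_1=h_2=1$ and $h_k=0$ for $k>2$. A sample of client $k$ is

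$$z=a\,s_0X+b\,u_kY+c\,h_k,\qquad a^2=\frac{\sigma^2}{4\mu^2MT},\qquad b^2=\min\Big\{\frac{2\Delta}\mu,\frac{\sigma^2}{8\mu^2T}\Big\},\tag{9}$$

where $c$ is fixed below. The variables $X$ and $Y$ are independent and are drawn afresh for each sample:

$$X=\begin{cases}2MT&\text{with probability }\frac1{2MT},\\0&\text{otherwise,}\end{cases}\qquad Y=\begin{cases}4T&\text{with probability }\frac1{4T},\\0&\text{otherwise.}\end{cases}$$

Both have mean $1$, so $\theta_k=as_0+bu_k+ch_k$.

**Variance.** At every $w$ we have $\nabla f(w,z)-\nabla F_k(w)=\mu(\theta_k-z)$. Its second moment is positive and at most $\mu^2(2MTa^2+4Tb^2)\le\sigma^2$. So Assumption 3(i) holds.

**Heterogeneity.** Since $\sum_ku_k=\sum_ku_kh_k=0$, equation (8) gives

$$G(w_*)=\frac\mu2\Big(\frac{2m}M\,b^2+\frac{2(M-2)}{M^2}\,c^2\Big).$$

This does not depend on the signs. It is at most $\Delta$ when $c=0$, and it is unbounded in $c$ because $M\ge3$. Fix $c$ so that it equals $\Delta$.

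**Risk.** Draw the signs independently and uniformly. Call $s_0$ *hidden* if all $MT$ copies of $X$ vanish. For $j\ge1$, call $s_j$ *hidden* if the $2T$ copies of $Y$ at clients $2j-1$ and $2j$ vanish. By the union bound, each sign is hidden with probability at least $\frac12$.

Condition on all copies of $X$ and $Y$ and on the algorithm's seed. These are independent of the signs and determine which signs are hidden. Condition further on the signs that are not hidden. A hidden sign enters the samples only multiplied by zero, so the samples and the outputs are now fixed. The hidden signs are still independent and uniform.

The conditional mean of $(w^k-\theta_k)^2$ is therefore at least the conditional variance of $\theta_k$. Each hidden sign contributes the square of its coefficient in $\theta_k$ to this variance. Taking expectations,

$$\mathbb E(w^k-\theta_k)^2\ge\tfrac12a^2+\tfrac12b^2u_k^2,$$

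where $u_k^2=1$ for the $2m$ paired clients. Averaging over $k$ and using (8) and (9),

$$\mathbb E[\mathcal E]\ge\frac\mu4\Big(a^2+\frac23b^2\Big)=\frac{\sigma^2}{16\mu MT}+\min\Big\{\frac\Delta3,\frac{\sigma^2}{48\mu T}\Big\}.$$

This is (4). ∎

### B.2 Exact Gradients

Let $U(x_1,x_2,\dots)=(0,x_1,x_2,\dots)$ be the shift on $\ell^2$. Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=\frac{\sqrt\mu}{1-q}(I-qU),\qquad v=(1,q,q^2,\dots).$$

Since $U$ is an isometry and $\frac{1+q}{1-q}=\sqrt\kappa$, the triangle inequality gives (7). Also, $(I-qU)v$ is the first basis vector $e_1$.

Let $\mathcal D_k$ be the point mass at $\theta_k=w_{-1}+c_kv$, so that $\sigma_k=0$. By (8), the heterogeneity level is $\frac12\|Bv\|^2$ times the variance of the list $c_1,\dots,c_M$. As $M\ge2$, we can choose positive numbers $c_k$ that make it equal to $\Delta$. Positivity gives $\Gamma>0$.

Let $V_t=\operatorname{span}(e_1,\dots,e_t)$, with $V_0=\{0\}$. For $x\in V_t$,

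$$\nabla F_k(w_{-1}+x)=B^*(Bx-c_kBv)\in V_{t+1},$$

because $Bx$ and $Bv$ lie in $V_{t+1}$ and the backward shift $U^*$ maps $V_{t+1}$ into itself. By induction, $L_T\subseteq V_T$.

Thus $w^k-\theta_k$ agrees with $-c_kv$ after the first $T$ coordinates. That tail has norm $q^T\|c_kv\|=q^T\|w_{-1}-w_*^k\|$. By (7) and (8), $\mathcal E\ge\frac\mu2q^{2T}\Gamma$. Finally,

$$\frac1q=1+\frac2{\sqrt\kappa-1}\le\exp\Big(\frac2{\sqrt\kappa-1}\Big),$$

which gives (5). ∎

## C Proof of Theorem 2

**Lemma 1 (Progress lemma).** *Under Assumptions 1, 2 and 3(ii), for any group size $S\ge1$ and any fixed $w_1$, the routine $\mathrm{SG}(w_1,R,N)$ satisfies*

$$\mathbb E\|w_{R+1}-w_*\|^2+\frac{1-\rho^R}\mu\,\mathbb E[G(\bar w)]\le\rho^R\|w_1-w_*\|^2+\frac{2\Delta}\mu+\frac{8\sigma^2}{\mu^2SN}.\tag{10}$$

*Proof.* A convex $\beta$-smooth function $\varphi$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2\beta\big[\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big]$$

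(Nesterov, 2004, Theorem 2.1.5). Since $\nabla F_k(w_*^k)=0$, it follows that

$$\mathbb E_{z\sim\mathcal D_k}\|\nabla f(w,z)-\nabla f(w_*^k,z)\|^2\le2\beta\big[F_k(w)-F_k(w_*^k)\big].$$

Let $\mathbb E_r$ denote expectation given everything before round $r$. Split each gradient in $g_r$ into such a difference and the term $\nabla f(w_*^k,z)$. Apply Jensen's inequality to the mean of the differences. Given the group, the other terms are independent and centered. Averaging over the group gives

$$\mathbb E_r[g_r]=\nabla G(w_r),\qquad\mathbb E_r\|g_r\|^2\le4\beta G(w_r)+\frac{2\sigma^2}{Sn_r}.$$

By strong convexity, $\langle\nabla G(w),w-w_*\rangle\ge G(w)-\Delta+\frac\mu2\|w-w_*\|^2$. Expanding the update and using $4\beta\eta=1$,

$$\mathbb E_r\|w_{r+1}-w_*\|^2+\eta G(w_r)\le\rho\|w_r-w_*\|^2+2\eta\Delta+\frac{2\eta^2\sigma^2}{Sn_r}.$$

Take expectations, multiply by $\rho^{R-r}$ and sum over $r$. The distances telescope. Since $1-\lambda\ge\eta\mu/2$,

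$$\eta\sum_{r=1}^R\rho^{R-r}=\frac{1-\rho^R}\mu,\qquad\sum_{r=1}^R\frac{\rho^{R-r}}{n_r}\le\sum_{r=1}^R\frac{\lambda^{R-r}}{(1-\lambda)N}\le\frac4{\eta^2\mu^2N}.$$

Convexity of $G$ now gives (10). ∎

*Proof of Theorem 2.* Apply Lemma 1 to client $k$ alone, for which the heterogeneity level is $0$. As $\lfloor T_1/2\rfloor\ge T_1/3$ and $\rho\le e^{-1/(4\kappa)}$,

$$\mathbb E\|\hat w^k-w_*^k\|^2\le e^{-T_1/(12\kappa)}\|w_{-1}-w_*^k\|^2+\frac{16\sigma_k^2}{\mu^2T_1}.$$

Strong convexity gives $\frac1M\sum_k\|w_*^k-w_*\|^2\le2\Delta/\mu$. Hence the average $w_1=\frac1M\sum_k\hat w^k$ satisfies

$$\mathbb E\|w_1-w_*\|^2\le2e^{-T_1/(12\kappa)}\Gamma+\frac{32\sigma^2}{\mu^2T_1}+\frac{4\Delta}\mu.$$

Stage two uses at most $R+T_2/2\le T_2$ samples per client, all independent of $w_1$. It has $\rho^R\le1/S\le1/2$. Lemma 1, applied conditionally on $w_1$, gives

$$\mathbb E[G(\bar w)]\le\frac{2\mu}S\,\mathbb E\|w_1-w_*\|^2+4\Delta+\frac{32\sigma^2}{\mu ST_2}.$$

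Substituting the previous bound and using $S\ge2$ proves (6). ∎

For the local bound quoted in Section 4.2, each client runs $\mathrm{SG}(w_{-1},\lfloor T/2\rfloor,T/2)$ alone and outputs its own $\bar w$. If $T\ge12\kappa$, then $\rho^{\lfloor T/2\rfloor}\le e^{-T/(12\kappa)}\le\frac12$. Averaging (10) over the clients gives $\mathbb E[\mathcal E]\le2\mu e^{-T/(12\kappa)}\Gamma+\frac{32\sigma^2}{\mu T}$.
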